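# Lower Bounds on Data Reduction for Linear Fractional and Inverse Dominant Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yang and Zhang solve inverse dominant problems under weighted $l_\infty$ norm by a Newton type method. They analyse it, together with Radzik's algorithm for linear fractional combinatorial optimization (LFCO), by treating the products of numerator and denominator coefficients as independent numbers. We ask whether these results can be strengthened to a data reduction of the Frank–Tardos kind, which replaces the data on $p$ elements by short integers and preserves all strict comparisons between subsets. If the positive denominator coefficients, or the unit modification costs, take at most a fixed number $d$ of values, then $\Theta(p^d\log p)$ bits per number are necessary and sufficient in the worst case. Without this restriction the answer is $2^{\Theta(p)}$ for LFCO, and it lies between $2^{\Omega(p/\log p)}$ and $2^{O(p)}$ for inverse dominant problems. The LFCO lower bounds persist under any prescribed approximation factor. We then allow the comparisons to be represented by a skew-symmetric integer matrix. The worst-case length becomes $\Theta(p^2\log p)$, but polynomial length may require rank $\Omega(p/\log p)$.

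**Key words:** data reduction, dominant set, inverse problem, linear fractional combinatorial optimization, lower bound

## 1. Introduction

Frank and Tardos [5] showed that a linear objective on the subsets of a $p$-element set can be replaced by one with integer coefficients of polynomial length, without changing the order of the subsets. Their theorem makes many polynomial algorithms strongly polynomial, and it is a standard tool in kernelization [4]. If only existence is at issue, the worst-case length is $\Theta(p\log p)$. The upper bound goes back to Muroga et al. [10], and the lower bound to Håstad [7]; see also Alon and Vu [1]. Bentert et al. [2] extended the reduction to a class of non-additive objectives, including ratios whose denominator is a cardinality.

For general ratios, strong polynomiality has been reached in other ways. Radzik [11, 12] analysed a Newton type method for *linear fractional combinatorial optimization* (LFCO). Wang, Yang and Zhang [13] lowered his iteration bound to $O(p^2\log p)$ and applied the method to *inverse dominant problems* under weighted $l_\infty$ norm. Their proof writes the determinant comparing two ratios as a signed sum of products of a numerator coefficient and a denominator coefficient. It then treats these products as unrelated numbers. Dadush et al. [3] later obtained $O(p\log p)$ iterations for a look-ahead variant.

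Two improvements of [13] suggest themselves. The first is to shorten the data once, for all feasible families. On $L$-bit integers Radzik's algorithm takes $O(L+\log p)$ iterations [12], so data as short as in the linear case would give a better bound, and even bisection would achieve it. The second is to use a smaller linearization, since $p^2$ products seem wasteful for a problem with $2p$ coefficients.

In this paper, we prove that the first improvement is impossible, and that lowering the rank of the linearization achieves very little of the second. When the denominator coefficients or the unit costs take at most $d$ values, with $d$ fixed, the worst-case length of reduced data is $\Theta(p^d\log p)$. Thus the ordinary $l_\infty$ norm behaves like a linear objective, and each further cost value multiplies the length by order $p$. General LFCO data need exponential length, even to preserve approximate optimality or to reproduce a single tie-free run of Radzik's algorithm. The linearization of [13] brings the length down to $\Theta(p^2\log p)$, but no polynomial length is possible in general unless the rank is $\Omega(p/\log p)$.

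The idea of forcing long numbers by repeated multiplication comes from realizability problems in geometry, in particular from Goodman et al. [6]. Ibeling et al. [8] showed in a related spirit that comparisons of conditional probabilities can express multiplication. The use of ill-conditioned 0–1 matrices to force large weights is from [1]. We know of no earlier determination of the bounds above.

Section 2 treats LFCO data, Section 3 inverse dominant problems, and Section 4 the linearization. Logarithms are to base 2. For a vector $x$ and a set $F$ we put $x(F)=\sum_{e\in F}x(e)$. We write $+$ for a disjoint union and often omit the braces of a singleton. The *length* of an integer vector or matrix is the least integer $L\ge1$ such that all entries have absolute value at most $2^L$.

## 2. The Length of Reduced Data for LFCO Problems

Let $|E|=p$. By *data* on $E$ we mean vectors $a,b\in\mathbb R^E$ with $b>0$. For $F\ne\emptyset$ let $\rho(F)=a(F)/b(F)$. An LFCO problem maximizes $\rho$ over a family $\mathcal X$ of non-empty subsets of $E$.

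**DEFINITION 2.1.** Integer data $(a',b')$ on $E$, with ratio function $\rho'$, are a *substitute* for $(a,b)$ if
$$\rho(F)>\rho(G)\ \Longrightarrow\ \rho'(F)>\rho'(G).$$
For $K\ge1$, they are a *$K$-substitute* if the conclusion holds whenever $\rho(F)>K\max\{\rho(G),0\}$.

The first condition is equivalent to asking that, for every $\mathcal X$, each optimal solution for the new data be optimal for the old. The second only asks that it attain at least $1/K$ of the old optimum, when that optimum is positive. Both equivalences follow by considering families with two members.

A substitute remains a substitute when it is restricted to a subset of $E$. We may therefore enlarge any example by adding copies of elements, and we do so without further mention.

Our examples start from the following result.

**THEOREM 2.1** ([1]). *Let $\chi(h)$ be the largest absolute value of an entry in the inverse of a nonsingular $h\times h$ matrix with entries in $\{0,1\}$. Then $\chi(h)=h^{(1/2+o(1))h}$.*

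**LEMMA 2.2.** *For each $h$ there are a set $H$ of at most $h+3$ elements, a vector $\omega\in\mathbb Q^H$, and distinct $o,z\in H$ with $\omega(o)\ge\omega(z)=1$, with the following property. Suppose that $X\in\mathbb R^H$ and $\eta\ge0$ satisfy, for all $A\subseteq H$,*
$$\omega(A)>0\Rightarrow X(A)>\eta,\qquad \omega(A)<0\Rightarrow X(A)\le\eta .$$
*Then $X(z)>\eta$ and $X(o)>\chi(h)X(z)$.*

*Proof.* Regard the rows of an extremal matrix as subsets $A_1,\dots,A_h$ of an $h$-element set. A row of the inverse gives an element $e$ and numbers $\nu_i$ such that $X(e)=\sum_i\nu_iX(A_i)$ for every $X$. We may assume $|\nu_1|=\chi(h)$. Let $\sigma$ be the sign of $\nu_1$.

Define $\omega$ on these $h$ elements by $\omega(A_i)=3$ if $\sigma\nu_i\ge0$, and $\omega(A_i)=-3$ otherwise. Then $\sigma\omega(e)\ge3$. Add elements $z,\bar z$ with $\omega(z)=1$ and $\omega(\bar z)=-2$.

We have $X(z)>\eta$. From $X(z+\bar z)\le\eta<X(A_1+\bar z)$ we get $X(A_1)>X(z)$. If $\omega(A_i)=3$, then $X(A_i)>0$. If $\omega(A_i)=-3$, then $X(A_i+z)\le\eta$, so $X(A_i)<0$. Consequently
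$$\sigma X(e)\ge\chi(h)X(A_1)>\chi(h)X(z).$$
If $\sigma=1$, take $o=e$. Otherwise add an element $o$ with $\omega(o)=1-\omega(e)$. Then $X(o+e)>0$, and so $X(o)>\sigma X(e)$. □

**The construction.** Fix integers $d,q,K\ge1$, and an integer $h$ with $\chi=\chi(h)\ge8$. Put $N=(d-1)q$ and $z_0=z$. Add to $H$ the elements
$$s,\quad \bar o,\quad v_1,\dots,v_{d-1},\quad z_1,\dots,z_N .$$
There are at most $h+5+(d-1)(q+1)$ elements in all.

Let $a=\omega$ on $H$, $a(s)=0$, $a(\bar o)=-\omega(o)$ and $\theta_0=1$. For $i=1,\dots,d-1$ in turn, write $j_0=(i-1)q$ and define
$$\theta_i=\frac{a(z_{j_0})}{5K\omega(o)},\qquad a(z_j)=\frac{\theta_i\,a(z_{j-1})}{9K}\quad(j_0<j\le iq),\qquad a(v_i)=a(z_{iq}).$$
The sequences $\theta_i$ and $a(z_j)$ are positive and decreasing. Set
$$b(o)=1,\qquad b(v_i)=\theta_i,\qquad b(s)=\theta_{d-1},$$
and call these $d+1$ elements *active*. Every other element receives $b(e)=\tau$. In this section $\tau=\theta_{d-1}$, so that $b$ is positive and takes $d$ values. In Section 3 we shall use $\tau=0$, and the next lemma covers both choices.

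For $s\notin A$ write $\rho[A]=\rho(A+s)$. Let $A\succ B$ mean $\rho[A]>K\max\{\rho[B],0\}$. Clearly
$$A\succ B\quad\text{if } a(A)>0\ge a(B).\tag{1}$$
For $j_0<j\le iq$ as above, we also have
$$\{o,\bar o,z_{j-1}\}\succ\{v_i,z_j\},\tag{2}$$
$$\{v_i,z_j,z_{j_0}\}\succ\{o\}.\tag{3}$$
In (2), the left ratio is at least $a(z_{j-1})/4$, and the right one is at most $2a(z_j)/\theta_i=2a(z_{j-1})/(9K)$. In (3), the left ratio is at least $a(z_{j_0})/(4\theta_i)=5K\omega(o)/4$, and the right one is at most $\omega(o)$.

The *test sets* are the subsets of $H$ (including $\emptyset$), the sets $\{z_j\}$, $\{v_i\}$ and $\{o,\bar o\}$, and the sets in (2) and (3).

**LEMMA 2.3.** *Let $a',b'$ be integer vectors with $b'\ge0$ and $b'(A+s)>0$ for every test set $A$. Suppose that $\rho'[A]>\rho'[B]$ for all test sets with $A\succ B$. If $|a'(F)|\le U$ and $b'(F)\le U$ for every $F$, then*
$$\log U\ge\tfrac12(q+1)^{d-1}(\log\chi-2).$$

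*Proof.* Let $t=\rho'[B^*]$ be the largest value of $\rho'[B]$ over the test sets with $a(B)\le0$. Put $X=a'-tb'$. By (1), every test set $A$ satisfies
$$X(A+s)>0\iff a(A)>0.\tag{4}$$
Hence Lemma 2.2 applies with $\eta=-X(s)\ge0$. Put
$$P=X(o+s),\qquad Q=b'(o+s),\qquad x_j=X(z_j)/P.$$
All these numbers are positive. Since $P>(\chi-1)X(z_0)$, we have $2x_0<4/\chi<1$.

Fix $i$ and $j$ with $j_0<j\le iq$. Let $V=\{s,v_i,z_j\}$, $\xi=X(V)/P$ and $y=b'(V)/Q$. By (4), $X(s+v_i)>0$, so $x_j<\xi$. Also $X(s+o+\bar o)\le0$. Since $b'\ge0$, relation (2) gives
$$\frac{X(V)}{b'(V)}<\frac{X(s+o+\bar o+z_{j-1})}{b'(s+o+\bar o+z_{j-1})}\le\frac{X(z_{j-1})}{Q},$$
that is, $\xi<x_{j-1}y$. Relation (3) gives
$$\frac PQ<\frac{X(V+z_{j_0})}{b'(V+z_{j_0})}\le\frac{X(V)+X(z_{j_0})}{b'(V)},$$
that is, $y<\xi+x_{j_0}$. Thus $\xi<x_{j-1}(\xi+x_{j_0})$. If $2x_{j-1}<1$, it follows that
$$2x_j<(2x_{j-1})(2x_{j_0}).$$
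By induction, $2x_j<1$ for every $j$, and $2x_{iq}<(2x_{(i-1)q})^{q+1}$. Therefore
$$2x_N<(4/\chi)^{(q+1)^{d-1}}.$$

Finally, $b'(B^*+s)X$ is an integer vector, and $b'(B^*+s)P\le2U^2$. So $2x_N\ge U^{-2}$, and the lemma follows. □

For the matching upper bounds we use a theorem of Jeronimo, Perrucci and Tsigaridas.

**THEOREM 2.4** ([9]). *Let $\ell\ge2$ and let $D$ be a positive even integer. Let $T\subseteq\mathbb R^\ell$ be defined by $m$ weak polynomial inequalities. Suppose that these polynomials and a polynomial $g$ have degree at most $D$ and integer coefficients of absolute value at most $W$. If the minimum of $g$ on a compact connected component of $T$ is not zero, then its absolute value is at least*
$$\left(2^{4-\ell/2}\max\{W,2\ell+2m\}\,D^\ell\right)^{-\ell2^\ell D^\ell}.$$

**LEMMA 2.5.** *Let $\ell\ge1$ and let $D\ge2$ be even. Let $g_1,\dots,g_m$ be integer polynomials in $\ell$ variables, of degree at most $D$ and with coefficients bounded by $W$. If*
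$$\varepsilon=\max_{y\in[-1,1]^\ell}\ \min_i g_i(y)$$
*is positive, then $\log(1/\varepsilon)\le O\big(\ell(2D)^\ell(\log(mW)+\ell\log D)\big)$.*

*Proof.* Let $y^*$ attain the maximum, with $g_j(y^*)=\varepsilon$. We may assume that $g_j$ is not constant, since otherwise $\varepsilon\ge1$.

For $\ell\ge2$, let $T$ be the part of the cube on which $g_i-g_j\ge0$ for all $i$. The minimum of $-g_j$ on the component of $T$ containing $y^*$ is $-\varepsilon$, and Theorem 2.4 applies.

For $\ell=1$, the point $y^*$ is a root of a nonzero polynomial $R$ of the form $y\pm1$, $g_j'$ or $g_i-g_j$. The primitive minimal polynomial of $y^*$ divides $R$, so its Mahler measure is at most $\|R\|_1$. Its resultant with $g_j$ is a nonzero integer. Expanding the resultant over the conjugates of $y^*$ gives $1\le\varepsilon\|g_j\|_1^D\|R\|_1^D$, which suffices. □

**LEMMA 2.6.** *Consider $2^{O(n)}$ bilinear forms $B_i(x,\mu)$ on $\mathbb R^n\times\mathbb R^d$, with $d\le n$ and with integer coefficients of absolute value $n^{O(1)}$. Suppose that the system*
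$$B_i(x,\mu)>0\ \text{ for all } i,\qquad \mu>0$$
*is solvable. Then it has an integer solution of length $2^{O(n)}$. If $d$ is fixed, it has one of length $O(n^d\log n)$.*

*Proof.* Scale a solution into $[-1,1]^{n+d}$. By Lemma 2.5 with $D=2$, some point of this cube satisfies all the inequalities with margin $2^{-2^{O(n)}}$. Round it to multiples of $2^{-L}$, with $L=2^{O(n)}$ large enough, and multiply by $2^L$. This proves the first assertion.

Now let $d$ be fixed, and let $(x^0,\mu^0)$ be a solution. After renumbering and scaling, the largest coordinate of $\mu^0$ is $\mu_d^0=1$. We keep $\mu_d=1$ from now on.

The linear system $B_i(x,\mu^0)\ge1$ is feasible. It remains feasible if we retain a maximal independent set of columns and set the other variables to zero. It then has a vertex $C(\mu^0)^{-1}\mathbf 1$, where $C(\mu)$ is a square submatrix of the coefficient matrix. Define
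$$x(\mu)=\operatorname{sign}(\det C(\mu^0))\cdot\operatorname{adj}(C(\mu))\,\mathbf 1,$$
completed by zeros.

The polynomials $B_i(x(\mu),\mu)$ and $\mu_1,\dots,\mu_{d-1}$ are positive at $\mu^0$. They have $d-1$ variables, degree at most $n$, and integer coefficients bounded by $n^{O(n)}$. By Lemma 2.5, at some point $\mu^*$ of the cube they are all at least $2^{-O(n^d\log n)}$. For $d=1$ this is immediate, since they are positive integers. The entries of $x(\mu^*)$ are bounded by $n^{O(n)}$. So we can round $(x(\mu^*),\mu^*)$ as before, now with $L=O(n^d\log n)$. □

Lemmas 2.3 and 2.6 together give our first main result.

**THEOREM 2.7.**

(a) *Fix $d\ge1$. All data on $p$ elements in which $b$ takes at most $d$ values have a substitute of length $O(p^d\log p)$. For every $K\ge1$, there are such data for which every $K$-substitute has length $\Omega(p^d\log p)$.*

(b) *All data on $p$ elements have a substitute of length $2^{O(p)}$. For every $K\ge1$, there are data for which every $K$-substitute has length $\Omega(3^{p/3})$.*

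*The implied constants do not depend on $K$. In the lower bounds, $b'$ may take any number of values.*

*Proof.* For the upper bounds, let $x=a$ and let $\mu$ list the distinct values of $b$. Apply Lemma 2.6 to the forms $a(F)b(G)-a(G)b(F)$ for the pairs with $\rho(F)>\rho(G)$.

For the lower bounds we may round $K$ up to an integer. A $K$-substitute of length $L$ for our construction satisfies Lemma 2.3 with $U=p2^L$. In (a), take $h=\lfloor p/2\rfloor-5$ and, if $d>1$, $q+1=\lfloor p/(2d-2)\rfloor$. Then $\log\chi=\Omega(p\log p)$ by Theorem 2.1. In (b), take $h$ constant, $q=2$ and $d-1=\lfloor(p-h-5)/3\rfloor$. □

A substitute has to serve all families at once. We next show that one run on one family can be just as demanding.

Radzik's algorithm starts from $\delta_1=0$. In iteration $i$ it finds a set $F_i\in\mathcal X$ maximizing $(a-\delta_ib)(F)$. It stops if the maximum is zero, and otherwise sets $\delta_{i+1}=\rho(F_i)$. It is assumed that $b(F)>0$ for all $F\in\mathcal X$ and that $a(F)>0$ for some $F\in\mathcal X$. The $\delta_i$ then increase strictly. We call the sequence $(F_i)$ the *run*, and say that it is *tie-free* if each maximizer is unique.

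**THEOREM 2.8.** *There is an LFCO problem with $p$ elements, $O(p)$ feasible sets and rational data whose run is tie-free and has the following property. Any integer vectors $a',b'$ that produce the same run on the same family, again tie-free, have length $2^{\Omega(p)}$. The entries of $b'$ may have either sign.*

*Proof.* Take the construction with $h$ constant and $q=K=1$. Let $\mathcal L$ consist of all singletons and the sets $A+s$ with $A$ a test set. Then $|\mathcal L|=O(d)$. Add a multiple of $b$ to $a$ so that all ratios become positive. This does not change their order.

For each $A\in\mathcal L$ choose positive rationals $\delta_A^-<\rho(A)<\delta_A^+$. Choose them all distinct, and so that $\rho(B)<\rho(A)$ implies $\delta_B^+<\delta_A^-$. List them as $\delta_2<\dots<\delta_n$, and put $\delta_1=0$ and $\delta_{n+1}=\delta_n+1$.

Add elements $c_1,\dots,c_n$. The family $\mathcal X$ contains $F_1=\{c_1\}$. For each $\delta_i=\delta_A^\pm$, it also contains $\{c_i\}$ and $A+c_i$. Let $F_i=A+c_i$ for the minus sign and $F_i=\{c_i\}$ for the plus sign. With $T$ a large integer, choose the coefficients of $c_i$ so that
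$$b(F_i)=T^{n+1-i},\qquad a(F_i)=\delta_{i+1}T^{n+1-i}.$$

At $\delta_i$, a feasible set containing $c_j$ has value $T^{n+1-j}(\delta_{j+1}-\delta_i)+O(1)$ as $T\to\infty$. For $i\le n$, every maximizer therefore contains $c_i$, and the sign of $(a-\delta_ib)(A)$ selects $F_i$ uniquely. At $\delta_{n+1}$, the set $F_n$ has value zero and all other sets have negative value, because $\delta_n$ is of the form $\delta_A^+$. So the run is $F_1,\dots,F_n,F_n$, and it is tie-free.

Suppose that $(a',b')$ gives the same tie-free run, with parameters $\delta_1'<\delta_2'<\cdots$. If $\delta_i=\delta_A^-$ and $\delta_j=\delta_A^+$, then $i<j$ and
$$(a'-\delta_i'b')(A)>0>(a'-\delta_j'b')(A).$$
Hence $b'(A)>0$ and $\delta_i'<\rho'(A)<\delta_j'$. It follows that $b'$ is positive on the original elements and that $\rho'$ preserves all strict comparisons in $\mathcal L$. Lemma 2.3 gives length $2^{\Omega(d)}$, while there are $O(d)$ elements. □

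## 3. The Length of Reduced Data for Inverse Dominant Problems

We now turn to the model of [13]. We write $\beta$ for its bound function and $1/\mu(e)$ for the cost of changing the weight of $e$ by one unit. The data consist of a set $S\subseteq E$, a level $c$, and vectors $w,\beta,\mu$ with $0\le\beta\le w$ and $\mu>0$.

Let $u(e)=-w(e)$ for $e\in S$, and $u(e)=w(e)$ otherwise. The deficiency of $F$ is $u(F)$. A modification of weighted $l_\infty$ cost at most $r$ can lower it by $\sum_{e\in F}\min\{r\mu(e),\beta(e)\}$, and no further. Define
$$\psi_F(r)=u(F)-c-\sum_{e\in F}\min\{r\mu(e),\beta(e)\},$$
$$r(F)=\min\{r\ge0:\psi_F(r)\le0\},$$
with $\min\emptyset=\infty$. The inverse dominant problem for a family $\mathcal F$ amounts to minimizing $r(F)$ over $\mathcal F$.

A *substitute* consists of data $(S',c',w',\beta',\mu')$ on $E$, with $c',w',\beta',\mu'$ integral, such that $r(F)>r(G)$ implies $r'(F)>r'(G)$.

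The numbers $\beta(e)/\mu(e)$ will be called *breakpoints*. Because of them, Theorem 2.7 does not apply directly: a substitute could use its own breakpoints to meet different comparisons with different slopes. We prevent this by repeating the example on more intervals than there are breakpoints.

**THEOREM 3.1.** *For inverse dominant data on $p$ elements with at most $d$ different unit costs, where $d$ is fixed, the worst-case length of a shortest substitute is $\Theta(p^d\log p)$. For unrestricted costs it is at least $2^{\Omega(p/\log p)}$ and at most $2^{O(p)}$.*

*Proof.* We begin with the upper bounds. Each $\psi_F$ is continuous and decreases strictly until it becomes constant. A small increase of $c$ therefore changes the finite values $r(F)$ only slightly and leaves the infinite ones infinite. Choose the increase so that no $\psi_F$ vanishes at $0$ or at a breakpoint. Each $r(F)$ is then locally continuous in $(w,\beta)$, or locally equal to $\infty$.

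After a further perturbation, which again preserves all strict comparisons, we may assume that $0<\beta<w$ and that the breakpoints are distinct. Number the elements so that their breakpoints are $\kappa_1<\dots<\kappa_p$, and put $\kappa_0=0$. On $[\kappa_j,\kappa_{j+1}]$ we have $\psi_F(r)=P_{F,j}-rQ_{F,j}$, where
$$P_{F,j}=u(F)-c-\beta(F\cap\{e_1,\dots,e_j\}),\qquad Q_{F,j}=\mu(F\setminus\{e_1,\dots,e_j\}).$$

Keep $S$, and regard $x=(w,\beta,c)$ and the distinct values of $\mu$ as unknowns. Impose $0<\beta<w$, the order of the breakpoints, and the signs of all $\psi_F(\kappa_j)$. For each $F$, these conditions determine whether $r(F)$ is $0$, $\infty$, or $P_{F,j}/Q_{F,j}$ for a specified $j$. Impose also the strict comparisons among the finite positive values $r(F)$.

Clear denominators, and multiply the linear conditions by one coordinate of $\mu$. We obtain $2^{O(p)}$ strict bilinear inequalities with integer coefficients of size $O(p)$. Lemma 2.6 with $n=2p+1$ gives both upper bounds.

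For the lower bounds, take the construction of Section 2 with $\tau=0$ and $K=1$. Choose $\Lambda$ with $|\rho[A]|<\Lambda/2$ for all test sets. Put $\ell=\lceil\log(p+4)\rceil$, $R=2^\ell\Lambda$ and $c=0$. A *fixed* element will be one with $\beta=0$ and $\mu=1$. Its signed weight $u$ can be prescribed freely, by placing it in $S$ when $u<0$.

Each inactive element $e$ becomes a fixed element with $u=a(e)$. Each active element $e$ is replaced by

- an element outside $S$ with $\mu=b(e)$ and $w=\beta=Rb(e)$;
- a fixed element with $u=a(e)-Rb(e)$;
- $\ell$ fixed *digit* elements with $u=2^i\Lambda b(e)$, for $0\le i<\ell$.

There are $d$ unit costs. The number of elements is at most $p$ provided that
$$h+5+(d-1)(q+1)+(d+1)(\ell+1)\le p.\tag{5}$$

Let $1\le j\le p+3$. For active $e$, let $e^{(j)}$ consist of the first two elements above and the digit elements in the binary expansion of $j$. For inactive $e$, let $e^{(j)}=\{e\}$. For a test set $A$, put $F_j(A)=\bigcup_{e\in A+s}e^{(j)}$. On $[0,R]$,
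$$\psi_{F_j(A)}(r)=a(A+s)+(j\Lambda-r)\,b(A+s),$$
and hence
$$r(F_j(A))=j\Lambda+\rho[A].\tag{6}$$

Consider a substitute of length $L$. Let $I_j\subseteq[0,\infty]$ be the smallest closed interval containing $r'(F_j(A))$ for all test sets $A$. By (6), these $p+3$ intervals are disjoint. So some $I_j$ contains neither $0$, nor $\infty$, nor any of the $p$ breakpoints of the substitute.

In a neighbourhood of this $I_j$, the contribution of $e^{(j)}$ to $\psi'$ has the form $a'(e)-rb'(e)$, with integers $a'(e)$ and $b'(e)\ge0$. Absorb $-c'$ into $a'(s)$. In that neighbourhood,
$$\psi'_{F_j(A)}(r)=a'(A+s)-rb'(A+s).$$
The first zero of $\psi'_{F_j(A)}$ is positive and lies in $I_j$. Thus $b'(A+s)>0$ and $r'(F_j(A))=\rho'[A]$. By (6), Lemma 2.3 applies, with $U=(2p+1)2^L$.

For fixed $d$, condition (5) allows $h$ and $q$ of order $p$, which gives $L=\Omega(p^d\log p)$. For constant $h$ and $q=1$, it allows $d$ of order $p/\log p$, which gives $L=2^{\Omega(p/\log p)}$. □

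The perturbation in the first part of the proof shows that the examples can also be given strictly positive bounds $\beta$.

## 4. The Length and the Rank of the Linearization

We return to LFCO data $(a,b)$. Two ratios are compared by the determinant
$$\Delta(F,G)=a(F)b(G)-a(G)b(F)=\sum_{e\in F}\sum_{f\in G}\big(a(e)b(f)-a(f)b(e)\big).$$
The proof of Theorem 3.4 in [13] uses this expression as a linear form in the products. It does not use the fact that the matrix $ab^T-ba^T$ has rank at most two. The corresponding notion of data reduction is the following.

**DEFINITION 4.1.** For a matrix $M$ indexed by $E$, let $M(F,G)=\sum_{e\in F}\sum_{f\in G}M_{ef}$. A skew-symmetric integer matrix $M$ is a *bilinear substitute* for $(a,b)$ if $\Delta(F,G)>0$ implies $M(F,G)>0$.

A substitute of length $L$ gives a bilinear substitute of rank at most two and length at most $2L+1$. We want to know how much is gained by raising the rank. The next lemma lets us compare individual products.

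**LEMMA 4.1.** *Let $I,J$ be disjoint finite sets, and let $u\in\mathbb Q^I$ and $m\in\mathbb Q^J$ with $m>0$. There are rational data on $I+J$ and two further elements for which every bilinear substitute $M$ has the following properties. For all non-empty $Z,Z'\subseteq I$ and $Y,Y'\subseteq J$,*

(a) *if $u(Z)\ne0$, then $M(Z,Y)$ has the sign of $u(Z)$;*

(b) *if $u(Z)m(Y)>u(Z')m(Y')>0$, then $M(Z,Y)>M(Z',Y')$.*

*Proof.* Let $(a(e),b(e))$ be $(u(e),\theta)$ on $I$ and $(0,m(e))$ on $J$. Add an element $i^*$ with coefficients $(\varepsilon,\theta)$ and an element $j^*$ with coefficients $(-\theta,\varepsilon)$. Here $\varepsilon>0$ is small, and $\theta>0$ is small in terms of $\varepsilon$.

Since $\Delta(Z,Y)=u(Z)m(Y)$, (a) holds. For (b), consider the four pairs
$$(Z+Y'+j^*,\ Z'+Y+i^*),\quad (Z'+i^*,\ Z+j^*),\quad (Y+i^*,\ Y'),\quad (Y,\ j^*).$$
The first determinant tends to $u(Z)m(Y)-u(Z')m(Y')$ as $\varepsilon,\theta\to0$. The second tends to $(u(Z')+\varepsilon)\varepsilon$ as $\theta\to0$. The last two equal $\varepsilon m(Y')$ and $\theta m(Y)$. There are finitely many choices of the sets, so one choice of $\varepsilon,\theta$ makes all these determinants positive.

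The four values of $M$ are then positive. By skew-symmetry their sum is $M(Z,Y)-M(Z',Y')$. □

In both applications below, $I$ contains the set $H$ of Lemma 2.2, and $u=\omega$ on $H$. By (a), that lemma applies to $X(e)=M(e,y)$ with $\eta=0$. Hence
$$M(o,y)>\chi(h)M(z,y)>0\qquad(y\in J).\tag{7}$$
Throughout, $T$ is an integer greater than $\omega(o)$.

**THEOREM 4.2.** *The worst-case length of a shortest bilinear substitute for data on $p$ elements is $\Theta(p^2\log p)$.*

*Proof.* Consider the inequalities $M(F,G)\ge1$ for the pairs with $\Delta(F,G)>0$. They have $n=\binom p2$ unknowns and coefficients in $\{0,\pm1\}$, and a multiple of $ab^T-ba^T$ satisfies them. By Cramer's rule, a positive integer multiple of a basic solution is integral with entries bounded by $n!$. This proves the upper bound.

For the lower bound, take $I=H$, $J=\{y_1,\dots,y_h\}$ and $m(y_j)=T^j$. There are at most $2h+5$ elements. Lemma 4.1(b) and (7) give
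$$M(z,y_{j+1})>M(o,y_j)>\chi(h)M(z,y_j).$$
Since $M(z,y_1)\ge1$, the length is at least $(h-1)\log\chi(h)=\Omega(h^2\log h)$. □

We now bound the rank. We shall force a block of $M$ to be, up to a factor of two, a Hankel matrix $(f(\alpha+\beta))$. A point where $\log f$ is markedly concave produces a large diagonally dominant submatrix. Low rank therefore makes $\log f$ nearly convex, and so it must grow quickly.

**THEOREM 4.3.** *There is an absolute constant $c_0>0$ with the following property. For all positive integers $p$ and $k$, there are rational data on $p$ elements for which every bilinear substitute of rank at most $k$ has length at least $2^{\lfloor c_0p/k\rfloor}$.*

*Proof.* It suffices to find, for each $n\ge1$, data on $O(kn)$ elements that force length at least $2^n$. By Theorem 2.1 we can choose $h=O(k)$ with $\log\chi(h)\ge320k$. Let
$$\Gamma=\{x4^i:\ x=0,\dots,16k,\ \ i=0,\dots,n-1\}.$$
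Let $I$ consist of $H$ and elements $z_\alpha$ for $\alpha\in\Gamma\setminus\{0\}$. Put $z_0=z$ and $u(z_\alpha)=T^\alpha$. Let $J$ consist of elements $y_\beta$ for $\beta\in\Gamma\cup\{-1\}$, with $m(y_\beta)=T^\beta$. Lemma 4.1 gives data on at most $h+32kn+7$ elements.

Let $M$ be a bilinear substitute of rank at most $k$, and put $f(\beta)=M(z_0,y_\beta)$. By Lemma 4.1, $f$ is increasing and its values are positive integers. For integers $0\le\beta<16k$, Lemma 4.1(b) and (7) give
$$f(\beta+1)>M(o,y_\beta)>2^{320k}f(\beta).\tag{8}$$
If $\alpha,\beta,\alpha+\beta\in\Gamma$, then Lemma 4.1(b) also gives
$$M(z_\alpha,y_\beta)<f(\alpha+\beta)+f(-1)<2f(\alpha+\beta),$$
$$f(\alpha+\beta)<M(z_\alpha,y_\beta)+M(z_\alpha,y_{-1})<2M(z_\alpha,y_\beta).$$
Thus
$$\tfrac12f(\alpha+\beta)<M(z_\alpha,y_\beta)<2f(\alpha+\beta).\tag{9}$$

Fix $i$ with $0\le i<n$. For $x=0,\dots,16k$ define
$$\varphi(x)=\log f(x4^i),\qquad \lambda=\frac{\varphi(16k)-\varphi(k)}{15k}>0,$$
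$$\Phi(x)=\varphi(x)-\lambda x-4x(16k-x).$$
We claim that $\Phi$ does not attain its maximum at any $x$ with $k\le x\le15k$.

Suppose that it does. With $\sigma=\lambda+64k-8x$, the inequality $\Phi(x+j)\le\Phi(x)$ reads
$$\varphi(x+j)-\varphi(x)\le\sigma j-4j^2\qquad(|j|\le k).\tag{10}$$
Take the submatrix of $M$ with rows $z_{j4^i}$ and columns $y_{(x-l)4^i}$, where $0\le j,l\le k$. Multiply row $j$ by $2^{-\sigma j-\varphi(x)}$ and column $l$ by $2^{\sigma l}$.

By (9) and (10), each diagonal entry is now greater than $1/2$, and entry $(j,l)$ lies between $0$ and $2\cdot16^{-(j-l)^2}$. The off-diagonal entries of any row therefore sum to less than
$$4\sum_{t\ge1}16^{-t}=\frac4{15}<\frac12 .$$
So the submatrix is strictly diagonally dominant, and hence nonsingular. Its order is $k+1$, which contradicts the bound on the rank. This proves the claim.

If $x<k$, then $\Phi(x)\le\varphi(x)\le\varphi(k)$. If $x>15k$, then $\Phi(x)\le\varphi(16k)-15k\lambda=\varphi(k)$. The claim now gives $\Phi(4k)\le\varphi(k)$, that is,
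$$\varphi(4k)-\varphi(k)\le\tfrac4{15}\big(\varphi(16k)-\varphi(k)\big)+192k^2.\tag{11}$$

For $0\le i\le n$ put $\gamma_i=\log f(4^{i+1}k)-\log f(4^ik)$. Then (11) becomes
$$\gamma_{i+1}\ge\tfrac{11}4\gamma_i-720k^2\qquad(0\le i<n).$$
The right side is at least $2\gamma_i$ whenever $\gamma_i\ge960k^2$. By (8), $\gamma_0\ge960k^2$. Hence $\gamma_n\ge2^n$. Since $f\ge1$, the length of $M$ is at least $\gamma_n$. □

**COROLLARY 4.4.** *For every fixed $C>0$, there are data on $p$ elements for which every bilinear substitute of length at most $p^C$ has rank $\Omega(p/\log p)$.*

*Proof.* For large $p$, apply Theorem 4.3 with $k=\lfloor c_0p/(C\log p+2)\rfloor$. □

## 5. Conclusion

We have shown that the strongly polynomial results of [13] cannot be strengthened to a Frank–Tardos reduction of the data. With a fixed number $d$ of denominator values or unit costs, the worst-case length is $\Theta(p^d\log p)$, and in general it is superpolynomial. The linearization used in [13] restores polynomial length, of exact order $p^2\log p$. Its rank cannot in general be lowered by more than a logarithmic factor if the length is to stay polynomial.

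These are bounds on the length of integers on the original ground set. The superpolynomial ones extend to fractions by clearing denominators. They do not cover succinct encodings, such as floating-point numbers with long exponents, and they are not lower bounds on the number of Newton iterations. The upper bounds assert existence only.

Two questions remain open. One is whether rank $O(p/\log p)$ always permits polynomial length. The other is whether the lower bound in Theorem 3.1 can be raised to $2^{\Omega(p)}$.

## References

1. Alon, N. and Vu, V. H. (1997), Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, *Journal of Combinatorial Theory, Series A*, 79, 133–160.
2. Bentert, M., van Bevern, R., Fluschnik, T., Nichterlein, A. and Niedermeier, R. (2019), Polynomial-time data reduction for weighted problems beyond additive goal functions, arXiv:1910.00277.
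3. Dadush, D., Koh, Z. K., Natura, B. and Végh, L. A. (2020), An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems, arXiv:2004.08634.
4. Etscheid, M., Kratsch, S., Mnich, M. and Röglin, H. (2017), Polynomial kernels for weighted problems, *Journal of Computer and System Sciences*, 84, 1–10.
5. Frank, A. and Tardos, É. (1987), An application of simultaneous diophantine approximation in combinatorial optimization, *Combinatorica*, 7, 49–65.
6. Goodman, J. E., Pollack, R. and Sturmfels, B. (1989), Coordinate representation of order types requires exponential storage, *Proceedings of the 21st ACM Symposium on Theory of Computing*, 405–410.
7. Håstad, J. (1994), On the size of weights for threshold gates, *SIAM Journal on Discrete Mathematics*, 7, 484–492.
8. Ibeling, D., Icard, T., Mierzewski, K. and Mossé, M. (2024), Probing the quantitative–qualitative divide in probabilistic reasoning, *Annals of Pure and Applied Logic*, 175.
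9. Jeronimo, G., Perrucci, D. and Tsigaridas, E. (2013), On the minimum of a polynomial function on a basic closed semialgebraic set and applications, *SIAM Journal on Optimization*, 23, 241–255.
10. Muroga, S., Toda, I. and Takasu, S. (1961), Theory of majority decision elements, *Journal of the Franklin Institute*, 271, 376–418.
11. Radzik, T. (1993), Parametric flows, weighted means of cuts, and fractional combinatorial optimization, in Pardalos, P. M. (ed.), *Complexity in Numerical Optimization*, World Scientific, 351–386.
12. Radzik, T. (1998), Fractional combinatorial optimization, in Du, D.-Z. and Pardalos, P. M. (eds.), *Handbook of Combinatorial Optimization*, Vol. 1, Kluwer, 429–478.
13. Wang, Q., Yang, X. and Zhang, J. (2006), A class of inverse dominant problems under weighted $l_\infty$ norm and an improved complexity bound for Radzik's algorithm, *Journal of Global Optimization*, 34, 551–567.
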